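\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Local Optima of $K$-means Are Shallow:\\ Following Concept Drift without Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After a concept drift, the centroids inherited from the past can be trapped in a local optimum whose $K$-means error is arbitrarily larger than the optimal error $\OPT$. In this work we prove that such traps are always shallow. For every weighted data set, every $K$ and every dimension, any $K$ centroids can be moved continuously to a global optimum while the error exceeds its initial value by at most $25\cdot\OPT$. More generally, any two given solutions are joined, up to relabeling, by a path computable in polynomial time whose error is at most that of the first plus $25$ times that of the second. The bound is optimal up to the constant, and no such bound holds for any power of the distance above $2$. A second construction bounds the error by three times the larger of the two errors, or by their sum if one auxiliary centroid is allowed. Hence, on continuously evolving data with $\OPT>0$, any $\alpha$-approximation algorithm yields, for every $\eta>0$, an online $(3\alpha+\eta)$-approximation whose $K$ centroids move continuously, with no limit on their speed. For $K\geq3$, continuously moving centroids cannot guarantee a factor below $2$.
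\end{abstract}

\section{Introduction}

An algorithm that clusters a data stream must decide what to do with its centroids when the data change. It can keep adjusting them, at the risk of getting stuck, or it can discard them and start again. The cost of the first option depends on the barriers that separate one $K$-means solution from another. We begin by fixing the problem and recalling what is known about its local optima.

\subsection{$K$-means Problem}

Let $X\subset\mathbb{R}^d$ consist of $n$ points with weights $w_x>0$. The \textit{$K$-means error} of the centroids $C=(c_1,\dots,c_K)$ is
\begin{equation}\label{eq:error}
E(C)=\sum_{x\in X}w_x\cdot\min_{k}\|x-c_k\|^2,
\end{equation}
and $\OPT$ denotes its minimum over all choices of $K$ centroids.

\paragraph{$K$-means Algorithm} Lloyd's algorithm \cite{Lloyd} alternately assigns the points to their closest centroids and moves each centroid to the mean of its cluster. Its fixed points can be arbitrarily worse than $\OPT$ \cite{Kanungo}. Standard methods with worst-case guarantees avoid this by placing centroids anew, through seeding \cite{kmpp} or swaps \cite{Kanungo}.

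\paragraph{Local Optima} Qian, Zhang and Chen \cite{Qian} describe the spurious local optima that arise for well-separated mixtures. Telgarsky and Vattani \cite{TV} show that reassigning a point and updating the means can improve some fixed points of Lloyd's algorithm. These works address which local optima exist. We are not aware of an earlier bound, in terms of $\OPT$ and for arbitrary data, on how far the error must rise to get from one of them to a global optimum. For neural networks, similar questions are studied under the name of mode connectivity \cite{Garipov}.

\subsection{Streaming Data}

Bidaurrazaga, P\'erez and Cap\'o \cite{source} study streams of batches with concept drift. Their privileged baseline is told when a drift occurs and restarts. Their passive algorithm minimizes a surrogate error in which a batch of age $t$ has weight proportional to $\rho^t$. Both objectives have the form (\ref{eq:error}). They observe that the previous centroids $C^*$ are a poor initialization after a drift, and they combine them with centroids $C^0$ computed on the newest batch. In particular, their Hungarian Initialization (HI) matches the two sets and takes a weighted average of each pair. Their analysis minimizes an upper bound on the error, but does not compare the result with $\OPT$.

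Other approaches limit the number of replaced centroids \cite{LV,Chan}, the number of relabeled points \cite{Gadekar}, or the distance traveled \cite{Coester}. They evaluate the solutions at discrete times only. The closest work to ours is that of van der Hoog et al.\ \cite{Hoog} on the kinetic $k$-center problem. They show that continuous motion costs at most a factor $2$ in the radius, which is tight as $k$ grows. We borrow their idea of pairing overlapping clusters of two solutions and removing one pair at a time. Their general upper bound rests on the triangle inequality. For squared distances, arguments of that kind lose a term of order $\sqrt{E(C^*)\cdot\OPT}$, which grows with the strength of the drift.

\subsection{Contributions}

Our main result is that this term can be removed. However large $E(C^*)$ is, an increase of $25\cdot\OPT$ suffices to move $C^*$ continuously to a global optimum. No separation, balance or distributional assumption is needed. We also prove an exchange inequality for pairs of partitions. It gives smaller constants when the two solutions have similar errors, and it leads to a constant-factor algorithm for gradual drift that never restarts a centroid.

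Section \ref{sec:problem} defines transitions and states the main theorem. Section \ref{sec:alg} presents the constructions. Section \ref{sec:examples} gives lower bounds. All proofs are in the Appendix.

\section{Centroid Transition Problem}\label{sec:problem}

In this section the data set is fixed. It can be the batches received since the last drift, or all stored batches with their forgetting weights.

\begin{dfn}
A \textit{transition} from $C^*$ to $C^0$ is a continuous path $C(\lambda)\in(\mathbb{R}^d)^K$, $\lambda\in[0,1]$, that starts at $C^*$ and ends at a reordering of $C^0$. Its \textit{height} is $\max_\lambda E(C(\lambda))$.
\end{dfn}

\begin{thm}\label{thm:main}
For every weighted data set and any two sets $C^*,C^0$ of $K$ centroids, there is a transition from $C^*$ to $C^0$ of height at most
\begin{equation}
E(C^*)+25\cdot E(C^0).
\end{equation}
It has at most $(K+1)^2$ straight segments, and is computed with $\mathcal{O}(nKd)+d\cdot\mathrm{poly}(K)$ arithmetic operations, comparisons and square roots.
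\end{thm}

The important feature is the coefficient $1$ of $E(C^*)$. A drift may multiply the error of the previous centroids by any factor, and the additional error needed to recover still depends only on the quality of the target.

\subsection{Depth of the Local Optima}

For $Y\subseteq X$, let $w(Y)$ be its weight, $m(Y)$ its mean, and $V(Y)=\sum_{x\in Y}w_x\|x-m(Y)\|^2$, with $V(\emptyset)=0$. The error of a partition $\cP$ is $F(\cP)=\sum_{P\in\cP}V(P)$. Choosing a global optimum as the target gives the following.

\begin{cor}\label{cor:depth}
For every weighted data set:
\begin{enumerate}
\item[(a)] Every $C$ has a transition to a global optimum of height at most $E(C)+25\cdot\OPT$.
\item[(b)] For every $\eta>0$, it can be chosen so that, for all $\lambda\leq\lambda'$,
\[E(C(\lambda'))\leq E(C(\lambda))+25\cdot\OPT+\eta.\]
\item[(c)] Every partition $\cP$ into $K$ possibly empty parts can be made optimal by reassigning one point at a time, with $F\leq F(\cP)+25\cdot\OPT$ throughout.
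\end{enumerate}
\end{cor}

Part (c) applies to simulated annealing. Consider a Metropolis chain on a finite set, with irreducible symmetric proposals and temperature $c/\log(t+1)$. Hajek \cite{Hajek} proved that it converges in probability to the set of global minima if, from every other local minimum, a better state can be reached by climbing at most $c$. Thus any $c>25\cdot\OPT$ suffices for $K$-means with single-point reassignments. Neither this statement nor Corollary \ref{cor:depth} gives an efficient way to find an optimum, since Theorem \ref{thm:main} takes the target as an input.

\section{Peeling Algorithm}\label{sec:alg}

We build transitions from sequences of partitions. A \textit{cluster} is a nonempty part. For a numbered partition $\cR=(R_1,\dots,R_k)$, possibly with empty parts, let
\[E(\cR,C)=\sum_{j=1}^k\sum_{x\in R_j}w_x\|x-c_j\|^2.\]

\begin{dfn}
Two partitions $\cR,\cR'$ of the same set are \textit{linked at level $L$} with $k$ centroids if, for some numbering of their parts, one $k$-tuple $C$ satisfies both $E(\cR,C)\leq L$ and $E(\cR',C)\leq L$.
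\end{dfn}

Write $\cP\setminus Y$ for the partition left when the points of $Y$ are deleted from $\cP$, and put
\[\cP^Y=\{Y\}\cup(\cP\setminus Y),\qquad G_\cP(Y)=F(\cP)-F(\cP\setminus Y).\]

\begin{lem}\label{lem:links}
Let consecutive members of a sequence $\cR_0,\dots,\cR_\ell$ of partitions of $X$ be linked at level $L$ with $K$ centroids.
\begin{enumerate}
\item[(a)] If $E(\cR_0,C)\leq L$ and $E(\cR_\ell,C')\leq L$, then some transition from $C$ to $C'$ has $\ell+1$ segments and height at most $L$.
\item[(b)] If $\ell\geq1$, single-point reassignments turn $\cR_0$ into $\cR_\ell$ with $F\leq L$ throughout.
\end{enumerate}
Moreover, if $Y$ contains a cluster of a partition $\cP$, then $\cP$ and $\cP^Y$ are linked at level $F(\cP)+V(Y)$, with no additional centroid.
\end{lem}

\subsection{Peeling Step}

Let $\cP$ and $\cQ$ partition the same set. A \textit{cell} $e$ is a nonempty intersection of a cluster $P(e)\in\cP$ with a cluster $Q(e)\in\cQ$. We call $\cP$ \textit{clean} if all cells $e,f$ with $Q(e)=Q(f)$ satisfy
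\begin{equation}\label{eq:clean}
\|m(e)-m(P(e))\|\leq\|m(e)-m(P(f))\|.
\end{equation}
When (\ref{eq:clean}) fails, moving $e$ into $P(f)$ lowers both the error and the number of cells. The next result is the core of Theorem \ref{thm:main}.

\begin{lem}\label{lem:peel}
Let $\cP,\cQ$ partition a nonempty weighted set into at most $k$ clusters each, with $\cP$ clean. There is a union of cells $Y$, containing a cluster of $\cQ$, such that $\cP\setminus Y$ has at most $k-1$ clusters, and $\cP$ and $\cP^Y$ are linked with $k$ centroids at level
\[F(\cP)+24\cdot G_\cQ(Y).\]
\end{lem}

Displacing a centroid by $\delta$ from the mean of its cluster $P$ costs exactly $w(P)\delta^2$, however scattered $P$ is. A displacement comparable to the width of a cluster of $\cQ$ decides which of the competing centroids wins that cluster. A counting argument then shows that either one such displacement is affordable, or the two partitions nearly agree.

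Algorithm \ref{alg:peel} applies the lemma repeatedly. Each set $Y$ becomes a common cluster of both partitions, until they coincide.

\begin{algorithm}[!t]
\caption{Peeling algorithm}\label{alg:peel}
\begin{algorithmic}[1]
\State \textbf{Input:} Partitions $\cP,\cQ$ of $X$ with at most $K$ clusters.
\State \textbf{Output:} A sequence of linked partitions from $\cP$ to $\cQ$.
\State $\cY\gets\emptyset$;\ \ forward $\gets(\cP)$;\ \ backward $\gets(\cQ)$
\While{$\cY$ does not cover $X$}
\While{some cells $e,f$ violate (\ref{eq:clean})}
\State Move $e$ into $P(f)$
\State Append $\cY\cup\cP$ to forward
\EndWhile
\State $Y\gets$ the set of Lemma \ref{lem:peel}, for $k=K-|\cY|$
\State $\cY\gets\cY\cup\{Y\}$;\ \ $\cP\gets\cP\setminus Y$;\ \ $\cQ\gets\cQ\setminus Y$
\State Append $\cY\cup\cP$ to forward, $\cY\cup\cQ$ to backward
\EndWhile
\State \Return forward and reversed backward, joined at $\cY$
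\end{algorithmic}
\end{algorithm}

\subsection{Symmetric Peeling}

When the two errors are similar, it is better to let both partitions pay for the common cluster. This is possible with no loss in the constant.

\begin{lem}\label{lem:exchange}
Any two partitions $\cP,\cQ$ of a nonempty weighted set have a cell $e$ such that $Y=P(e)\cup Q(e)$ satisfies
\[V(Y)\leq G_\cP(Y)+G_\cQ(Y).\]
\end{lem}

\begin{thm}\label{thm:sum}
Any two sets $C^*,C^0$ of $K$ centroids are joined by a transition of height at most
\[E(C^*)+E(C^0)+\max\{E(C^*),E(C^0)\}.\]
If one auxiliary centroid is added to each set, at arbitrary positions, there is a transition with $K+1$ centroids of height at most
\[E(C^*)+E(C^0).\]
Both have $\mathcal{O}(K)$ segments and are computed within the time bound of Theorem \ref{thm:main}.
\end{thm}

\subsection{Gradual Drift}

An \textit{evolving data set} is a family $X(\tau)$, $\tau\geq0$, of finite weighted sets of total weight $1$ that is continuous in the quadratic Wasserstein distance. This covers moving points. It also covers exponential forgetting, if the normalized weights are interpolated linearly when a batch arrives. We write $E_\tau$ and $\OPT_\tau$ for the error and the optimum at time $\tau$.

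\begin{thm}\label{thm:track}
Fix $\eta>0$ and an $\alpha$-approximation algorithm for $K$-means. There is an online algorithm that, on every evolving data set with $\OPT_\tau>0$ for all $\tau$, maintains $K$ continuously moving centroids with
\[E_\tau(C(\tau))\leq(3\alpha+\eta)\cdot\OPT_\tau\quad\text{for all }\tau.\]
With one auxiliary centroid the factor is $2\alpha+\eta$. For $K\geq3$, no algorithm with $K$ continuously moving centroids guarantees a factor below $2$, even if it knows the future.
\end{thm}

In the terminology of \cite{Hoog}, the topological stability ratio of $K$-means lies between $2$ and $3$ for all $K\geq3$. As in that work, the centroids may move arbitrarily fast.

\subsection{Hungarian Initialization}

The simplest transition moves matched centroids along straight lines, as suggested by HI \cite{source}. This works for balanced clusters, where the matching of HI is the one of least total squared length.

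\begin{prop}\label{prop:balanced}
Let $C^*,C^0$ be the means of partitions $\cP,\cQ$ of $X$ into $K$ clusters of equal weight. Let the permutation $\sigma$ minimize $\sum_k\|c^*_k-c^0_{\sigma(k)}\|^2$. The transition $c_k(\lambda)=(1-\lambda)c_k^*+\lambda c^0_{\sigma(k)}$ has height at most $F(\cP)+F(\cQ)$.
\end{prop}

\section{Worst-Case Examples}\label{sec:examples}

Three examples mark the limits of these results.

\begin{prop}\label{prop:examples}
\leavevmode
\begin{enumerate}
\item[(a)] For all $K\geq3$ and $g>1$, there are data on the line and centroids $C^*$ with $E(C^*)=g^2\cdot\OPT$ such that every transition to a global optimum has height at least $E(C^*)+\OPT$.
\item[(b)] Replace the exponent $2$ in (\ref{eq:error}) by any $\nu>2$. For $K=3$, $d=2$ and every $M$, there are data and centroids $C^*$ such that every transition to a global optimum has height above $E(C^*)+M\cdot\OPT$.
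\item[(c)] For $K=4$ and $d=1$, the centroids returned by HI can have error arbitrarily larger than $\OPT$, even when all batches are identical and both $C^*$ and $C^0$ are optimal.
\end{enumerate}
\end{prop}

By (a), the constant $25$ cannot be replaced by a number below $1$, whatever the strength of the drift. By (b), $2$ is the largest exponent for which local optima are shallow in this sense. Part (c) concerns the initialization only, before Lloyd's algorithm is run.

\section{Conclusions}

Local optima of $K$-means can be arbitrarily bad, but none is deeper than $25\cdot\OPT$. Therefore, previous centroids never have to be discarded after a drift. They can be steered to any target solution, with a temporary increase of the error that depends only on that target. Under gradual drift, a constant approximation can be kept at all times.

We have not determined the best constants. For general $K$, the one in Theorem \ref{thm:main} lies in $[1,25]$, and the price of continuous motion lies in $[2,3]$.

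\appendices
\section{Proofs}

We use throughout the identity
\begin{equation}\label{eq:var}
\sum_{x\in Y}w_x\|x-c\|^2=V(Y)+w(Y)\|m(Y)-c\|^2.
\end{equation}
It implies that $V$ is monotone under inclusion, that $F(\cR)=\min_CE(\cR,C)$, and that disjoint nonempty sets satisfy
\begin{multline}\label{eq:ward}
V(Y\cup Z)=V(Y)+V(Z)\\+\frac{w(Y)w(Z)}{w(Y)+w(Z)}\|m(Y)-m(Z)\|^2.
\end{multline}

\begin{proof}[Proof of \textbf{Lemma \ref{lem:links}}]
Let $C_i$ witness the link between $\cR_{i-1}$ and $\cR_i$, and put $C_0=C$ and $C_{\ell+1}=C'$. Permuting all indices in a link preserves it. Reordering $C_1,C_2,\dots$ in turn, we may thus assume that $\cR_i$ has the same numbering at $C_i$ and $C_{i+1}$. On the segment between them, $E$ is bounded by the convex function $E(\cR_i,\cdot)$, which is at most $L$ at both ends. This proves (a).

For (b), pass from $\cR_{i-1}$ to $\cR_i$ with the centroids $C_i$ fixed. First reassign the points whose distance decreases, and then the others. The value $E(\cdot,C_i)$ falls and then rises, so it stays at most $L$, and it bounds $F$.

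For the last claim, put the centroid of a cluster $P\subseteq Y$ at $m(Y)$, and the others at the means of their clusters in $\cP$. In both $\cP$ and $\cP^Y$, the first centroid contributes at most $V(Y)$ and the others at most $F(\cP)$.
\end{proof}

\begin{proof}[Proof of \textbf{Lemma \ref{lem:peel}}]
If $\cP$ has fewer than $k$ clusters, let $Y$ be any cluster of $\cQ$. Use the means of $\cP$ and one more centroid at $m(Y)$. This is a link at level $F(\cP)+V(Y)$, and $V(Y)=G_\cQ(Y)$. If some cluster of $\cQ$ is a single cell $e$, take $Y=P(e)$, so that $\cP^Y=\cP$.

From now on, $|\cP|=k\geq|\cQ|$ and every cluster of $\cQ$ has at least two cells. We will take $Y=Y_e:=P(e)\cup Q(e)$ for some cell $e$, so only the level of the link needs proof. For each cell, define
\begin{gather*}
w_e=w(e),\quad x_e=m(e),\quad p_e=\|x_e-m(P(e))\|,\\
S_e=Q(e)\setminus e,\quad v_e=w(S_e),\quad t_e=\|x_e-m(S_e)\|,\\
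u_e=\frac{w_e}{w(P(e))},\quad z_e=\frac{w_e}{w(Q(e))},\quad \beta_e=w_e(1-z_e)t_e^2.
\end{gather*}
Put $\beta(P)=\sum_{e\subseteq P}\beta_e$. By (\ref{eq:ward}), $V(Q(e))=V(e)+V(S_e)+\beta_e$. Deleting $Y_e$ removes $Q(e)$, and removes each other cell $f$ of $P(e)$ from $Q(f)$. Hence
\begin{align}
G_\cQ(Y_e)&\geq V(Q(e))+\sum_{f\subseteq P(e),\,f\neq e}\beta_f\label{eq:gain1}\\
&\geq V(S_e)+\beta(P(e)).\label{eq:gain2}
\end{align}

\textit{Step 1: a link for each cell.} Fix $e$, and write $P=P(e)$, $v=v_e$, $t=t_e$ and $y=m(S_e)$. In this step, $f$ ranges over the cells contained in $S_e$. Their clusters $P(f)$ are distinct and differ from $P$. Let
\begin{gather*}
s^2=\sum_f\frac{w_f}{v}\|x_f-y\|^2,\qquad D=t+\sqrt{t^2+s^2},\\
\kappa_e=\frac1{w(P)}+\sum_f\frac{w_f^2}{v^2\,w(P(f))}.
\end{gather*}
Note that $vs^2\leq V(S_e)$ and $D^2\leq4t^2+2s^2$.

By (\ref{eq:clean}), $p_e\leq p_f+\|x_e-x_f\|$ for each $f$. Average this with weights $w_f/v$. Since the corresponding average of $\|x_e-x_f\|^2$ is $t^2+s^2$, we get
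\begin{equation}\label{eq:gap}
\|y-m(P)\|\leq t+p_e\leq D+\sum_f\frac{w_f}{v}p_f.
\end{equation}
Define the displacements
\[\delta=\frac{D}{\kappa_e\,w(P)},\qquad\delta_f=\frac{D\,w_f}{\kappa_e\,v\,w(P(f))}.\]
They satisfy $\delta+\sum_f(w_f/v)\delta_f=D$ and
\[w(P)\delta^2+\sum_fw(P(f))\delta_f^2=D^2/\kappa_e.\]

Start from the means of $\cP$. Move the centroid of $P$ a distance $\delta$ towards $y$, stopping at $y$ if it is reached, and call its new position $c$. Move the centroid of each $P(f)$ a distance $\delta_f$ directly away from $x_f$, in any direction if the two coincide. By (\ref{eq:var}), the resulting centroids $C$ satisfy
\[E(\cP,C)\leq F(\cP)+D^2/\kappa_e.\]
By (\ref{eq:gap}), $\|y-c\|\leq\sum_f(w_f/v)(p_f+\delta_f)$. Now assign $Y_e$ to $c$. By (\ref{eq:var}) and Jensen's inequality,
\begin{align*}
&E(\cP^{Y_e},C)-E(\cP,C)\\
&\qquad=vs^2+v\|y-c\|^2-\sum_fw_f(p_f+\delta_f)^2\leq vs^2.
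\end{align*}
So $\cP$ and $\cP^{Y_e}$ are linked at level
\begin{equation}\label{eq:level}
F(\cP)+(4t^2+2s^2)/\kappa_e+vs^2.
\end{equation}

Call $e$ \textit{short} if $w(P(e))\,t_e^2\leq6\beta(P(e))$, and \textit{long} otherwise. Suppose that a short cell has $v_e\kappa_e\geq1/6$. Since $1/\kappa_e\leq\min\{w(P),6v\}$, the level (\ref{eq:level}) is at most $F(\cP)+24\beta(P)+13V(S_e)$, and (\ref{eq:gain2}) finishes the proof. We may therefore assume that every short cell satisfies
\begin{equation}\label{eq:short}
\frac{v_e}{w(P(e))}+\sum_{f\subseteq S_e}\frac{w_f^2}{v_e\,w(P(f))}<\frac16.
\end{equation}

\textit{Step 2: the partitions nearly agree.} For every $P\in\cP$,
\begin{equation}\label{eq:long}
\sum_{e\subseteq P,\ e\text{ long}}u_e(1-z_e)<\frac16.
\end{equation}
Indeed, if $P$ has a long cell then $\beta(P)>0$, and each long cell has $\beta_e>6\beta(P)\,u_e(1-z_e)$. Call a cell \textit{minor} if it is long and $z_e\leq1/2$. By (\ref{eq:long}), the minor cells of $P$ have total $u_e$ below $1/3$.

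Call a cell \textit{strong} if $u_ez_e\geq1/6$. Strong cells have two properties.
\begin{itemize}
\item A strong cell has $z_e>1/2$. This is because every cell has $u_e(1-z_e)<1/6$. For long cells use (\ref{eq:long}), and for short cells use $u_e(1-z_e)\leq v_e/w(P(e))$ and (\ref{eq:short}).
\item If $f$ is strong, every other cell $e$ of $Q(f)$ is minor. It has $z_e<1/2$ by the first property. It is long because $w_f^2/(v_e\,w(P(f)))\geq u_fz_f\geq1/6$ rules out (\ref{eq:short}).
\end{itemize}
In particular, a cluster of $\cQ$ has at most one strong cell. Let $\cP'\subseteq\cP$ and $\cQ'\subseteq\cQ$ be the clusters with no strong cell. Then
\begin{equation}\label{eq:count}
|\cP|-|\cP'|\leq\#\{\text{strong cells}\}=|\cQ|-|\cQ'|.
\end{equation}

Let $P\in\cP'$, and let $e$ be a cell of $P$ that is not minor. By the second property, $Q(e)\in\cQ'$. We claim that $z_e>\frac32u_e$. If $z_e>1/2$, then $z_e/u_e=z_e^2/(u_ez_e)>6/4$. Otherwise $e$ is short, so $w(Q(e))\leq2v_e<w(P)/3$ by (\ref{eq:short}), and $z_e/u_e>3$.

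The cells of $P$ that are not minor have total $u_e$ above $2/3$, and therefore total $z_e$ above $1$. On the other hand, all the cells of the clusters in $\cQ'$ have total $z_e$ equal to $|\cQ'|$. If $\cP'$ were nonempty, we would get $|\cP'|<|\cQ'|$, and (\ref{eq:count}) would give $|\cP|<|\cQ|$, a contradiction.

Hence $\cP'=\emptyset$. By (\ref{eq:count}) and $|\cP|\geq|\cQ|$, every cluster of either partition has exactly one strong cell. All other cells are minor, so every strong cell has $u_e>2/3$.

\textit{Step 3: a link when the partitions nearly agree.} Choose the strong cell $e$ that maximizes $\|m(P(e))-m(Q(e))\|$. Call this maximum $\Delta$, and let $P=P(e)$. For any cell $f$, put
\[q_f=\|x_f-m(Q(f))\|=(1-z_f)t_f,\]
so that $w_fq_f^2\leq\beta_f$.

Let $f\neq e$ be a cell of $P$. Applying (\ref{eq:clean}) to $f$ and the strong cell of $Q(f)$ gives $p_f\leq q_f+\Delta$. Since $\sum_{f\subseteq P}w_f(x_f-m(P))=0$, we also have $w_ep_e\leq\sum_{f\subseteq P,f\neq e}w_fp_f$. Together with $\Delta\leq p_e+q_e$, these give
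\[w_e\Delta\leq\sum_{f\subseteq P}w_fq_f+(w(P)-w_e)\Delta.\]
By $u_e>2/3$ and the Cauchy--Schwarz inequality,
\[\tfrac13w(P)\Delta\leq\sqrt{w(P)\beta(P)},\]
that is, $w(P)\Delta^2\leq9\beta(P)$.

Put the centroid of $P$ at $m(Q(e))$ and the others at their means. The error of $\cP$ becomes $F(\cP)+w(P)\Delta^2$. Assigning $S_e$ to this centroid adds at most $V(Q(e))$. By (\ref{eq:gain1}) and (\ref{eq:gain2}), this is a link at level $F(\cP)+10\,G_\cQ(Y_e)$.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:main}}]
Run Algorithm \ref{alg:peel} on any partitions $\cP_0,\cQ_0$ with at most $K$ clusters, and put $L=F(\cP_0)+24F(\cQ_0)$. Both remaining partitions always have at most $K-|\cY|$ clusters, so there are at most $K$ peeling steps. A link on the remaining points extends to $X$ by placing a centroid at the mean of each set of $\cY$. This adds $F(\cY)$ to its level. We maintain the invariant
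\begin{equation}\label{eq:inv}
F(\cY)+F(\cP)+24F(\cQ)\leq L.
\end{equation}

A cleaning move lowers the assignment error at the current means, by (\ref{eq:var}). It therefore gives a link at level $L$ and preserves (\ref{eq:inv}). It also merges two cells, and no step creates or splits a cell. Thus there are at most $K^2$ cleaning moves in total.

In a peeling step, Lemma \ref{lem:peel} gives a forward link at level $F(\cY)+F(\cP)+24G_\cQ(Y)\leq L$. The existence of this link implies
\[V(Y)+F(\cP\setminus Y)\leq F(\cP)+24G_\cQ(Y),\]
so (\ref{eq:inv}) is preserved. In particular, $F(\cY)+V(Y)\leq L$. Since $Y$ contains a cluster of $\cQ$, Lemma \ref{lem:links} gives a backward link at level
\[F(\cY)+V(Y)+F(\cQ)\leq L+F(\cQ_0).\]

We obtain at most $K^2+2K$ links from $\cP_0$ to $\cQ_0$, all at level $F(\cP_0)+25F(\cQ_0)$. Take for $\cP_0,\cQ_0$ the closest-centroid partitions of $C^*,C^0$. Then $F(\cP_0)\leq E(C^*)$ and $F(\cQ_0)\leq E(C^0)$, and Lemma \ref{lem:links}(a) gives the transition.

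The weights, means and errors of the cells take $\mathcal{O}(nKd)$ operations to compute. Every later choice and every link is given explicitly in terms of these at most $K^2$ summaries.
\end{proof}

\begin{proof}[Proof of \textbf{Corollary \ref{cor:depth}}]
Part (a) is Theorem \ref{thm:main} with $C^0$ optimal. For (b), follow that transition until the error first drops $\eta$ below its starting value, and apply (a) again from there. There are finitely many stages. A stage that starts at error $E'$ stays in $[E'-\eta,\,E'+25\cdot\OPT]$, and later stages start lower. For (c), apply Lemma \ref{lem:links}(b) to the links of the previous proof, with $\cP_0=\cP$ and $\cQ_0$ optimal.
\end{proof}

\begin{proof}[Proof of \textbf{Lemma \ref{lem:exchange}}]
If some cell $e$ equals $P(e)$ or $Q(e)$, then $Y_e=P(e)\cup Q(e)$ is a cluster of one of the partitions, and the claim is immediate. Otherwise, use the cell notation from the proof of Lemma \ref{lem:peel}. Symmetrically, put $R_e=P(e)\setminus e$ and $r_e=w(R_e)$, and let
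\begin{align*}
\alpha_e&=V(P(e))-V(e)-V(R_e),\\
\gamma_e&=V(Y_e)-V(e)-V(R_e)-V(S_e).
\end{align*}
Inequality (\ref{eq:gain1}) uses neither cleanliness nor the number of clusters. Together with its counterpart for $\cP$, it gives
\begin{multline}\label{eq:excess}
V(Y_e)-G_\cP(Y_e)-G_\cQ(Y_e)\\
\leq\gamma_e-\sum_{f\subseteq Q(e)}\alpha_f-\sum_{f\subseteq P(e)}\beta_f,
\end{multline}
where both sums include $f=e$.

Fix $e$ and drop the subscripts. Let $a=m(R_e)-x_e$, $b=m(S_e)-x_e$ and $T=w+r+v$. By (\ref{eq:var}) and (\ref{eq:ward}),
\begin{gather*}
\alpha=\frac{wr}{w+r}\|a\|^2,\qquad\beta=\frac{wv}{w+v}\|b\|^2,\\
\gamma=r\|a\|^2+v\|b\|^2-\|ra+vb\|^2/T.
\end{gather*}
Comparing the coefficients of $\|a\|^2$, $\|b\|^2$ and $\langle a,b\rangle$ shows that
\begin{multline*}
(w+v)\alpha+(w+r)\beta-w\gamma\\
=\frac{wrv\,\|(w+v)a+(w+r)b\|^2}{T(w+r)(w+v)}\geq0.
\end{multline*}
Multiply (\ref{eq:excess}) by $w_e$ and sum over all cells. After exchanging the order of summation, the right-hand side is
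\[\sum_e\big(w_e\gamma_e-w(Q(e))\alpha_e-w(P(e))\beta_e\big)\leq0.\]
So the left-hand side of (\ref{eq:excess}) is nonpositive for some cell.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:sum}}]
Run Algorithm \ref{alg:peel} on the closest-centroid partitions, with no cleaning and with $Y$ given by Lemma \ref{lem:exchange}. Each step removes at least one cluster from each partition. It preserves
\[F(\cY)+F(\cP)+F(\cQ)\leq L:=E(C^*)+E(C^0).\]
By Lemma \ref{lem:links}, the forward link has level $F(\cY)+V(Y)+F(\cP)\leq L+E(C^*)$. Likewise, the backward link has level at most $L+E(C^0)$. Lemma \ref{lem:links}(a) gives the first claim.

With an auxiliary centroid, replace each forward link by two. If $S_e=\emptyset$, the partition does not change. Otherwise, pass through $\cP^{S_e}$. The means of $\cP$, with the auxiliary centroid at $m(S_e)$, link $\cP$ to $\cP^{S_e}$ at level
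\[F(\cP)+V(S_e)\leq F(\cP)+F(\cQ).\]
The means of $\cP\setminus Y$, with two centroids at $m(Y)$, link $\cP^{S_e}$ to $\cP^Y$ at level $V(Y)+F(\cP\setminus Y)$. After adding $F(\cY)$, both levels are at most $L$, and one centroid is unused again. The backward links are symmetric. Apply Lemma \ref{lem:links}(a) with $K+1$ centroids. At both ends the auxiliary centroid has an empty part, so its position is arbitrary.
\end{proof}

\begin{proof}[Proof of \textbf{Theorem \ref{thm:track}}]
Let $W(\tau,\tau')$ be the quadratic Wasserstein distance between $X(\tau)$ and $X(\tau')$. By Minkowski's inequality, $\sqrt{E_\tau(C)}$ and $\sqrt{\OPT_\tau}$ change by at most $W(\tau,\tau')$ between these times.

Fix $\theta\in(0,1)$ and let $\tau_0=0$. At time $\tau_i$, compute an $\alpha$-approximation $C_i$. Put $o_i=\sqrt{\OPT_{\tau_i}}$ and $h_i=\theta\sqrt{E_{\tau_i}(C_i)/\alpha}$, so that
\[\theta o_i/\sqrt\alpha\leq h_i\leq\theta o_i.\]
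Let $\tau_{i+1}$ be the first later time, if any, at which $W(\tau_i,\tau)=h_i$. On bounded intervals, $\OPT_\tau$ is bounded away from $0$ and $X(\tau)$ is uniformly continuous. Hence the times $\tau_i$ do not accumulate.

Stay at $C_0$ until $\tau_1$. For $i\geq1$, build the transition of Theorem \ref{thm:sum} from $C_{i-1}$, in its current order, to $C_i$ on the data $X(\tau_i)$. During $[\tau_i,\tau_{i+1}]$, output its point with parameter $W(\tau_i,\tau)/h_i$. This motion is continuous and online.

Since $o_i\geq(1-\theta)o_{i-1}$, both ends of the transition have error at most $M^2o_i^2$ on $X(\tau_i)$, where $M=(\sqrt\alpha+\theta)/(1-\theta)$. Therefore
\[\sqrt{\frac{E_\tau(C(\tau))}{\OPT_\tau}}\leq\frac{\sqrt3\,M+\theta}{1-\theta},\]
which tends to $\sqrt{3\alpha}$ as $\theta\to0$. With an auxiliary centroid, $\sqrt2$ replaces $\sqrt3$.

For the lower bound we use unit weights, since normalization does not affect ratios. Place $K-1$ groups far apart on the line: $K-3$ single points, and two pairs with squared gaps $s$ and $1-s$. Let $s$ go from $0.9$ to $0.1$ with the midpoints fixed. The optimum is $\min\{s,1-s\}/2\leq1/4$.

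Suppose that the error always stays below twice the optimum. Then the open ball of radius $2$ around the mean of each group contains the closest centroid of every point of that group. The ball of the first pair must contain two centroids at the start, and the ball of the second pair must contain two at the end. So at some time a centroid lies outside all the balls. Each group then has a single centroid, and the error is at least $s/2+(1-s)/2=1/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of \textbf{Proposition \ref{prop:balanced}}]
The matrix with entries $K\,w(P_k\cap Q_l)/w(X)$ is doubly stochastic. By Birkhoff's theorem it is a convex combination of permutation matrices. Hence
\begin{align*}
D^2&:=\frac{w(X)}K\sum_k\|c_k^*-c^0_{\sigma(k)}\|^2\\
&\leq\sum_{k,l}w(P_k\cap Q_l)\|c_k^*-c_l^0\|^2,
\end{align*}
and Minkowski's inequality gives $D\leq\sqrt{F(\cP)}+\sqrt{F(\cQ)}$. By (\ref{eq:var}), $E(C(\lambda))$ is at most both $F(\cP)+\lambda^2D^2$ and $F(\cQ)+(1-\lambda)^2D^2$. For each $\lambda$, either $\lambda D\leq\sqrt{F(\cQ)}$ or $(1-\lambda)D\leq\sqrt{F(\cP)}$.
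\end{proof}

\begin{proof}[Proof of \textbf{Proposition \ref{prop:examples}}]
(a) Take the groups from the proof of Theorem \ref{thm:track}, with gaps $1$ and $g$. The optimum is $1/2$, and it merges only the first pair. Let $C^*$ merge only the second pair, so that $E(C^*)=g^2/2$. Place the groups so that the closed balls of radius $2g$ around their means are disjoint.

Suppose that a transition has height below $(1+g^2)/2$. Then each group is always served from inside its own open ball. The ball of the first pair holds two centroids at the start and one at the end, so at some time a centroid lies outside all the open balls. Each group then has one centroid and the error is at least $(1+g^2)/2$, a contradiction.

(b) Take an equilateral triangle of side $2$ and $0<\eta\leq1/4$. On each side, place two points of unit weight at distance $\eta$ from its ends. Using the vertices as centroids gives $\OPT\leq6\eta^\nu$. Let $C^*$ be the three midpoints. Each point is at distance $1-\eta$ from its own midpoint and at least $1-\eta/2$ from the others. So its centroid remains a closest one while every centroid has moved at most $\eta/4$.

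Let a midpoint move by a vector $\xi$, and let its two points be at offsets $\pm x$. By convexity of $s\mapsto s^{\nu/2}$,
\begin{align*}
\|x-\xi\|^\nu+\|x+\xi\|^\nu&\geq2(\|x\|^2+\|\xi\|^2)^{\nu/2}\\
&\geq2\|x\|^\nu+\nu\|x\|^{\nu-2}\|\xi\|^2.
\end{align*}
In this neighborhood the error is thus at least $E(C^*)>\OPT$, so a transition to an optimum must leave it. When some displacement first reaches $\eta/4$, the error has risen by at least $\nu(1-\eta)^{\nu-2}\eta^2/16$. This exceeds $6M\eta^\nu$ for small $\eta$.

(c) HI chooses the permutation $\sigma$ that minimizes
\[\sum_k\frac{w_k^*w^0_{\sigma(k)}}{w_k^*+w^0_{\sigma(k)}}\|c_k^*-c^0_{\sigma(k)}\|^2,\]
and averages each pair with weights $w_k^*$ and $w^0_{\sigma(k)}$. With identical batches, $w^0_k$ is the size of a cluster of $C^0$, and $w_k^*$ is $\Gamma$ times the size of a cluster of $C^*$. Here $\Gamma=\sum_{t\geq1}\rho^t>0$, summed over the stored batches, is fixed.

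Let each batch be $\{-\eta,\eta,1,2-\eta,2+\eta\}$, with $\eta\to0$. Both $C^*=(-\eta,\eta,1,2)$ and $C^0=(0,1,2-\eta,2+\eta)$ are optimal, and $\OPT=\mathcal{O}(\eta^2)$. Put $h=\Gamma/(1+\Gamma)$. Every coefficient in the sum above is at least $h$.

The identity matching costs $2h+o(1)$. Any matching that pairs a centroid near $0$ with one near $2$ costs at least $4h-o(1)$, and every matching that pairs $1$ with $1$ has such a pair. So HI uses neither kind of pair. Each centroid it returns is then near $0$, near $2$, or an average of $1$ and a point near $0$ or $2$, with coefficients bounded away from zero. Its distance from the data point $1$ is bounded below independently of $\eta$, while $\OPT\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Lloyd} S.~Lloyd, ``Least squares quantization in PCM,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~2, pp.~129--137, 1982.

\bibitem{Kanungo} T.~Kanungo, D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko, R.~Silverman, and A.~Y. Wu, ``A local search approximation algorithm for $k$-means clustering,'' \emph{Comput. Geom.}, vol.~28, pp.~89--112, 2004.

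\bibitem{kmpp} D.~Arthur and S.~Vassilvitskii, ``$k$-means++: The advantages of careful seeding,'' in \emph{SODA}, 2007.

\bibitem{Qian} W.~Qian, Y.~Zhang, and Y.~Chen, ``Structures of spurious local minima in $k$-means,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~1, 2022.

\bibitem{TV} M.~Telgarsky and A.~Vattani, ``Hartigan's method: $k$-means clustering without Voronoi,'' in \emph{AISTATS}, 2010.

\bibitem{Garipov} T.~Garipov, P.~Izmailov, D.~Podoprikhin, D.~Vetrov, and A.~G. Wilson, ``Loss surfaces, mode connectivity, and fast ensembling of DNNs,'' in \emph{NeurIPS}, 2018.

\bibitem{source} A.~Bidaurrazaga, A.~P\'erez, and M.~Cap\'o, ``K-means for evolving data streams,'' arXiv:2012.03628, 2020.

\bibitem{LV} S.~Lattanzi and S.~Vassilvitskii, ``Consistent $k$-clustering,'' in \emph{ICML}, 2017.

\bibitem{Chan} T-H.~H. Chan, S.~H.-C. Jiang, T.~Wu, and M.~Zhao, ``Online clustering with nearly optimal consistency,'' in \emph{ICLR}, 2025.

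\bibitem{Gadekar} A.~Gadekar, A.~Gionis, T.~Marette, and F.~Nie{\ss}en, ``Map-consistent $k$-clustering,'' arXiv:2612.30729, 2026.

\bibitem{Coester} C.~Coester, Y.~Huang, and M.~Mitzenmacher, ``Competitive online clustering with movement cost,'' arXiv:2610.22824, 2026.

\bibitem{Hoog} I.~van der Hoog, M.~van Kreveld, W.~Meulemans, K.~Verbeek, and J.~Wulms, ``Topological stability of kinetic $k$-centers,'' arXiv:1810.00794, 2018.

\bibitem{Hajek} B.~Hajek, ``Cooling schedules for optimal annealing,'' \emph{Math. Oper. Res.}, vol.~13, no.~2, pp.~311--329, 1988.

\end{thebibliography}

\end{document}
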